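# Minimaxity and Bounded Risk of Bayesian Neural Networks with Several Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bayesian ReLU network evaluated at one input can be made minimax by a heavy-tailed hyperprior on its scale. We ask how many scale hyperparameters are needed when the network is fitted at $n$ inputs. For $n\ge2$, at any finite depth and width, no proper hyperprior on the layer scales gives a minimax rule. If the product of these scales has an infinite moment, the maximum risk is infinite. Under a BetaPrime hyperprior, with widths at least $n$, the maximum risk over a ball of radius $R$ has order $\log R$, and for a class of shallow networks the exact constant is $2(n-1)$. We then give $k$ independent subnetworks, or groups of neurons, their own BetaPrime scales. The risk is bounded if and only if $k\ge n$, and the maximum risk tends to the minimax value as $k$ grows. The non-minimaxity, the threshold and the convergence also hold for predictive densities under Kullback–Leibler loss.

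## 1 Introduction

A Bayesian neural network (BNN) requires prior scales for its weights, and these are often given hyperpriors. One may use a scale for each layer [12] or for each hidden unit [7, 10]. Much of the frequentist theory of BNNs concerns contraction rates as the sample size grows [4, 13]. Such results do not address how this choice affects the worst-case risk of a given network on a given design.

Coulson and Wells [5] studied worst-case risk at a single input, where the prior of a ReLU network is an explicit scale mixture of spherical normals [14, 20]. They showed that fixed scales do not give a minimax rule. They also showed that a BetaPrime hyperprior on the effective output variance gives a minimax and admissible rule in output dimension $p\ge5$, by a construction analogous to Strawderman's [18].

Networks are normally fitted at many inputs. Does one hyperprior still suffice, and if not, how many are needed? We show that the single-input remedy fails as soon as there are two inputs: its maximum risk is infinite. For independent BetaPrime scales, the number required for bounded risk is exactly the number of inputs. This threshold does not depend on the depths, widths, output dimension or tail exponent.

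The mechanism behind the failure is related to the conditional Lindley paradox of Som, Hans and MacEachern [15, 16]. In linear regression with a shared scale, one growing coefficient drives the Bayes factor toward a model that omits moderate coefficients. Their remedy, analyzed for block-orthogonal designs, assigns independent scales to prespecified blocks. We use the same idea of separating scales. In a network, however, the competing submodels are created by the activation function, and the subspaces controlled by different scales are random and overlap. We also need bounds that are uniform in the parameter. Proper Bayes minimax procedures have been constructed for matrix means [19] and for several shrinkage targets [1], but with priors specified directly on the mean. We know of no earlier threshold relating the number of scales to bounded risk.

The rest of this section sets out the model. Section 2 treats a single scale, Section 3 establishes the threshold, and Section 4 treats prediction. The main text explains the arguments, and the Supplementary Material contains complete proofs.

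### 1.1 Notation

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $e_i$ for a coordinate vector, and $\preceq$ for the positive semidefinite order. The matrix $Z$ has independent standard normal entries. Positive constants $c,C$ may change from line to line. They may depend on the design and the prior, but never on the data or the radius $R$.

### 1.2 Decision problem

Fix inputs $X=(x_1,\dots,x_n)$. We assume throughout that

> **(D)** the inputs lie in an open half-space $\{x:w_0^\top x>0\}$, and no two are proportional.

This holds for linearly independent inputs. It also holds for $x_i=(1,z_i)$ with arbitrary distinct covariates $z_i$, which corresponds to including first-layer biases.

We observe
$$Y=\Theta+Z\in\mathbb R^{p\times n},\qquad p\ge1,\quad N=np,$$
where column $i$ of $\Theta$ is the mean response at $x_i$. Under the loss $\|\delta-\Theta\|^2$, the minimax risk is $N$.

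For a proper prior, let $m_v$ be the marginal density of $\Theta+\sqrt vZ$, and put $m=m_1$. The Bayes rule is $\delta(y)=y+\nabla\log m(y)$ [2]. It is admissible, since it is the unique Bayes rule and its Bayes risk is at most $N$. Stein's identity [17] gives its risk as
$$r(\Theta)=N+\mathbb E_\Theta\Big[2\frac{\Delta m}{m}(Y)-\|\nabla\log m(Y)\|^2\Big].\tag{1}$$
We write $\rho(R)=\sup_{\|\Theta\|\le R}r(\Theta)$.

### 1.3 Priors

A *standard network* has depth $d\ge2$, hidden widths $n_1,\dots,n_{d-1}\ge1$, and independent $N(0,1)$ weights:
$$H_0=X,\qquad H_\ell=\operatorname{ReLU}(W_\ell H_{\ell-1}),\qquad H=H_{d-1},\qquad \Xi=W_dH.$$
Given $M=H^\top H$, the rows of $\Xi$ are independent $N_n(0,M)$. By homogeneity, layer scales $\sigma_1,\dots,\sigma_d$ act only through $\tau=\sigma_1\cdots\sigma_d$.

A **one-scale prior** is the law of $\tau\Xi^\circ$, where $\tau>0$ has any proper distribution and is independent of $\Xi^\circ$. The matrix $\Xi^\circ$ may be any of the following:

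- $\Xi$ itself;
- $\Xi$ or $\Xi/\|He_1\|$, conditioned on $He_1\neq0$;
- for $p\ge2$, $\Xi$ or $\Xi/\|He_1\|$, conditioned on $He_i\ne0$ for every $i$.

The first case covers every proper joint hyperprior on the layer scales. The normalized version in the second case is the construction of [5], with $\tau^2$ the effective output variance at $x_1$. The third case removes the atom at zero at every input.

For $b>0$, a **$k$-scale BetaPrime prior** is the law of
$$\Theta=\sum_{a=1}^k\tau_a\Xi_a,\qquad \tau_a^2\sim\operatorname{BetaPrime}(1,b),\quad\text{so that}\quad \mathbb P(\tau_a>t)=(1+t^2)^{-b}.\tag{2}$$
The $\Xi_a$ are standard networks, possibly with different architectures, and all the $\tau_a$ and $\Xi_a$ are independent. When every depth is two, (2) is one shallow network whose hidden units are divided into $k$ groups, each with its own outgoing scale. For larger depths it is a network with $k$ parallel branches.

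**Lemma 1.1.** *The inputs have an ordering, depending only on the design, for which every standard network satisfies*
$$\mathbb P(He_i\ne0,\ He_j=0\text{ for all }j>i)>0,\qquad i=1,\dots,n.$$
*Moreover, $\mathbb P(Mz\neq0)>0$ for every $z\ne0$. If all hidden widths are at least $n$, then $M$ is nonsingular with positive probability.*

In the last case the prior has full support. The negative results below therefore apply to networks that can fit every mean matrix.

## 2 A ReLU network with one scale is not minimax at two or more inputs

We start with two necessary conditions.

**Lemma 2.1.** *For any proper prior:*

1. *If $\|y\|,\|y'\|\le R$, then $|\log m(y)-\log m(y')|\le\sqrt{\rho(R)}\,(\|y-y'\|+\sqrt N)$.*
2. *If the Bayes rule is minimax, every entry of $\Theta$ has an infinite $N$th absolute moment under the prior.*

The first part is a quantitative version of Brown's connection between bounded risk and the gradient of $\log m$ [2]. The second follows the information-inequality method [8]. Both use the smoothed function $u(\Theta)=\mathbb E\log m(\Theta+Z)$. Its gradient is the bias of the rule, and minimaxity forces $e^{u/2}$ to be superharmonic.

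**Theorem 2.2.** *Let $n\ge2$. No one-scale prior has a minimax Bayes rule. If $\mathbb E\tau^q=\infty$ for some $q>0$, then $\sup_\Theta r(\Theta)=\infty$.*

The proof shows that the two conditions of Lemma 2.1 conflict. Minimaxity requires a heavy-tailed scale. A large response at $x_1$ then makes that scale large and spreads out the continuous part of the prior. But a finite ReLU network puts positive mass on a hypersurface, because it can be inactive at $x_2$ or have only one active unit. Near that hypersurface the marginal density falls at a Gaussian rate over longer and longer distances, which bounded risk forbids.

The same proof applies to leaky ReLU networks whenever the inputs are linearly dependent, and in particular whenever $n$ exceeds the input dimension.

We next determine the rate of divergence.

**Theorem 2.3.** *Let $n\ge2$, take $k=1$ in (2), and suppose all hidden widths are at least $n$.*

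1. *At every depth,*
$$2\le\liminf_{R\to\infty}\frac{\rho(R)}{\log R}\le\limsup_{R\to\infty}\frac{\rho(R)}{\log R}\le2(N+2b).$$
2. *If $d=2$, the inputs are linearly independent and $p\ge n-1$, then the lower limit is at least $2(n-1)$. If also $2b\ge(n-2)N$, then*
$$\rho(R)\sim2(n-1)\log R.$$

For a shallow network at two inputs, this gives $\rho(R)\sim2\log R$ for every $p$ and $b$. Informally, a signal of size $R$ at one input makes the rule disregard a signal of size up to $\sqrt{2\log R}$ at each of the others.

## 3 The risk is bounded exactly when there are at least as many scales as inputs

Our main result identifies how many scales remove the divergence.

**Theorem 3.1.** *For every $p\ge1$, every $b>0$ and every choice of branch architectures, the Bayes rule under (2) satisfies*
$$\sup_{\Theta}r(\Theta)<\infty\quad\Longleftrightarrow\quad k\ge n.$$

In particular, a shallow network with one BetaPrime scale per hidden unit has bounded risk exactly when its width is at least $n$. Extra neurons cannot make up for too few scales, since $n-1$ groups give infinite maximum risk however large the groups are.

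For necessity, we let the response at one input grow. One branch accounts for it, leaving a problem with $k-1$ scales and $n-1$ inputs. If $k<n$, the scales run out first.

For sufficiency, write $K_a=\tau_a^2M_a$ and $\Sigma=I+\sum_aK_a$. The argument rests on the identity
$$\sum_{a=1}^k\operatorname{tr}(\Sigma^{-1}K_a)=n-\operatorname{tr}\Sigma^{-1}.\tag{3}$$
When $k\ge n$, it implies that either the prior covariance exceeds the noise in every direction, or some branch can be removed while changing $\Sigma$ by a bounded factor. In the first case we control the residual by doubling a variance. In the second we redraw the dispensable branch from its prior. A large residual would make one of these operations raise the likelihood sharply, whereas their average effect under the posterior is bounded.

With more scales, the maximum risk approaches the best possible value.

**Theorem 3.2.** *Suppose all branches in (2) have the same fixed architecture. For every $0<\beta<1/b$,*
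$$N\le\sup_\Theta r(\Theta)\le N+O(k^{-\beta})\qquad(k\to\infty).$$

These rules are admissible and asymptotically minimax, even for scalar outputs, and their scales are independent of the standardized weights. The sum in (2) is not normalized, so the prior spreads out as $k$ grows. Spreading alone does not explain the result: by Theorem 3.1, rescaling a prior with $k<n$ leaves its maximum risk infinite.

## 4 The predictive density problem

### 4.1 Decision problem

We observe $\Theta+\sqrt{v_1}Z$ and estimate, under Kullback–Leibler loss, the density of an independent normal observation with mean $\Theta$ and variance $\tilde v$ in each entry. Put $v_0=v_1\tilde v/(v_1+\tilde v)$. The minimax risk is $r_*=\frac N2\log(v_1/v_0)$ [6, 11].

Let $r_v$ be the quadratic risk of the posterior mean when the noise variance is $v$. By [6] and [3, Theorem 1], the Bayes predictive density of a proper prior has risk
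$$r_{\rm KL}(\Theta)=r_*+\frac12\int_{v_0}^{v_1}\frac{r_v(\Theta)-Nv}{v^2}\,dv.\tag{4}$$

### 4.2 Non-minimaxity and bounded risk

**Theorem 4.1.** *For all $v_1,\tilde v>0$, Theorems 2.2, 3.1 and 3.2 hold for the Bayes predictive density, with $r_{\rm KL}$ in place of $r$ and minimax value $r_*$ in place of $N$.*

The negative statements follow by averaging the smoothed log marginal over $v\in[v_0,v_1]$. The positive statements follow because an inequality $\Delta m_v\le\varepsilon m_v$ is preserved by Gaussian convolution.

## 5 Conclusion

A hyperprior on the layer scales cannot make a finite ReLU network minimax at two or more inputs satisfying (D). Among the priors (2), bounded risk requires one scale per input, and that many suffice.

These are worst-case statements at a fixed architecture. The degenerate activation patterns have small probability in a wide network, so the divergence may become visible only at very large signals. We have not determined whether any prior (2) with $k\ge n\ge2$ is exactly minimax, or whether the restriction on $b$ in Theorem 2.3 is needed. Fully connected deep networks with a scale for every unit also lie outside Theorem 3.1.

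# Supplementary Material

## S1 Proofs for Section 1

### S1.1 Proof of Lemma 1.1

The points $x_i/(w_0^\top x_i)$ are distinct and lie in an affine hyperplane that misses the origin. A vertex of their convex hull can be strictly separated from the other points by a linear functional. Removing vertices successively gives an ordering and vectors $w_i$ with $w_i^\top x_i>0$ and $w_i^\top x_j<0$ for $j>i$. The stated event occurs when all rows of $W_1$ are close to $w_i$ and all later hidden weights are positive.

If $i$ is the first index with $z_i\ne0$, then $Hz=z_iHe_i\ne0$ on that event, so $Mz\neq0$.

Finally, take the first $n$ rows of $W_1$ to be $w_1,\dots,w_n$, and let later layers copy these coordinates. Then $H$ contains a triangular matrix with positive diagonal. Full rank persists in a neighborhood of these weights. ∎

### S1.2 Three elementary facts

For fixed $y$, put
$$\mathcal L(\Sigma)=(2\pi)^{-N/2}(\det\Sigma)^{-p/2}\exp\{-\tfrac12\operatorname{tr}(y\Sigma^{-1}y^\top)\}.$$
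Under (2), $m_v(y)=\mathbb E\,\mathcal L(vI+K)$, where $K=\sum_aK_a$. Comparing determinants and exponents gives
$$\Sigma\preceq\Sigma'\preceq t\Sigma\quad\Longrightarrow\quad\mathcal L(\Sigma)\le t^{N/2}\mathcal L(\Sigma').\tag{S1}$$

Next, the density $b(1+\lambda)^{-b-1}$ of $\tau_a^2$ shows that, for $f\ge0$ and $\Lambda\ge1$,
$$\mathbb Ef(\Lambda\tau_a^2)\le\Lambda^b\,\mathbb Ef(\tau_a^2).\tag{S2}$$

Finally, for any $g_1,\dots,g_w\in\mathbb R^n$ there are index sets $S,J$ with $|S|+|J|=n$ such that
$$B\preceq I+\sum_{j=1}^wg_jg_j^\top\preceq n(n+w)B,\qquad B=D_S+\sum_{j\in J}g_jg_j^\top,\quad D_S=\sum_{i\in S}e_ie_i^\top.\tag{S3}$$
This is the standard maximal-volume argument. Choose $n$ of the vectors $e_i,g_j$ as the columns of a matrix $V$ maximizing $|\det V|$. By Cramer's rule, each of the $n+w$ vectors equals $Vz$ for some $z$ with $\max_i|z_i|\le1$. Its outer product is therefore at most $nVV^\top=nB$.

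## S2 Proofs for Section 2

### S2.1 Proof of Lemma 2.1

We allow a general noise variance $v$, for use in Section S4. The posterior expectation of $\exp(\|\Theta-y\|^2/2v)$ is $(2\pi v)^{-N/2}/m_v(y)$. As in [9], Jensen's inequality gives
$$v^2\|\nabla\log m_v(y)\|^2\le\mathbb E[\|\Theta-y\|^2\mid y]\le2v\log\frac{(2\pi v)^{-N/2}}{m_v(y)}.\tag{S4}$$
The right side is $O(1+\|y\|^2)$, locally uniformly in $v$. Also $v^2\nabla^2\log m_v=\operatorname{Cov}(\Theta\mid y)-vI$. These bounds justify Stein's identity and the differentiations below.

Let $u_v(\Theta)=\mathbb E\log m_v(\Theta+\sqrt vZ)$. The posterior mean $\delta_v$ has bias $v\nabla u_v$ and risk $Nv+v^2\mathbb E_\Theta[\|\nabla\log m_v\|^2+2\Delta\log m_v]$. Hence
$$v^2\|\nabla u_v\|^2\le r_v,\qquad v^2(\|\nabla u_v\|^2+2\Delta u_v)\le r_v-Nv.\tag{S5}$$
The function $G(y)=v\log m_v(y)+\|y\|^2/2$ is convex with gradient $\delta_v$. Therefore
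$$0\le\mathbb EG(\Theta+\sqrt vZ)-G(\Theta)\le\sqrt v\,\mathbb E\langle\delta_v(\Theta+\sqrt vZ)-\Theta,Z\rangle\le\sqrt{vNr_v},$$
or equivalently
$$0\le u_v-\log m_v+N/2\le\sqrt{Nr_v/v}.\tag{S6}$$
Part 1 follows from (S5) and (S6) with $v=1$.

If the rule is minimax, (S5) shows that $e^{u_1/2}$ is superharmonic. The function $\|y\|^{-N}$ is subharmonic away from zero and vanishes at infinity. The minimum principle thus gives $e^{u_1(y)/2}\ge c\|y\|^{-N}$ for $\|y\|\ge1$. By (S6), $m(y)\ge c(1+\|y\|)^{-2N}$. Every entry of $\Theta+Z$, and hence of $\Theta$, has an infinite $N$th absolute moment. ∎

In particular, bounded risk implies the following property, with $v=v'=1$:

> **(L)** There are $v,v',L>0$ such that $m_v(y)\le e^{L(1+\|y-y'\|)}m_{v'}(y')$ for all $y,y'$.

### S2.2 Proof of Theorem 2.2

The entry $\xi=\Xi^\circ_{11}$ has finite moments of every order. By Lemma 2.1, minimaxity would imply both $\mathbb E\tau^N=\infty$ and (L). It therefore suffices to show that (L) fails whenever $\tau$ has an infinite moment.

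*A hypersurface with positive mass.* We construct a Lipschitz, positively homogeneous function $F$ and a coordinate matrix $E$, with $E_{11}=0$, such that
$$F(y+tE)=F(y)+t,\qquad\mathbb P(F(\Xi^\circ)=0,\ \xi\ne0)>0.\tag{S7}$$

Since $x_1,x_2$ are not proportional, some $w$ has $w^\top x_1>0>w^\top x_2$. As in Lemma 1.1, $\mathbb P(He_1\ne0,He_2=0)>0$. So $F(y)=y_{12}$ works in the first two cases of the definition.

In the third case, take first-layer rows near $w_0$ and positive later hidden weights, and then reverse the signs of all but one row of $W_{d-1}$. This shows that, with positive probability, $H$ has exactly one nonzero row and that row is strictly positive. On this event $\Xi^\circ$ has rank one. The function $\psi=y_{12}y_{21}/y_{11}$, with $\psi(0)=0$, is Lipschitz and homogeneous on the closed convex cone $\{|y_{12}|,|y_{21}|\le Ay_{11}\}\subset\mathbb R^3$. Extend it to $\mathbb R^3$ by composing with the metric projection onto the cone. For large $A$, the function $F=y_{22}-\psi$ satisfies (S7).

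For the leaky ReLU extension, choose $z\neq0$ with $Xz=0$ and $j\neq1$ with $z_j\ne0$. Then $F(y)=(yz)_1/z_j$ works, because with positive probability all preactivations are positive and the network is linear on the inputs.

*A sequence of radii.* Let $T(s)=\mathbb P(\tau>s)$, and choose $q$ such that $s^qT(s)$ is unbounded. Take $R_j\le j$ at which this function is at least half its supremum over $(0,j]$. Along this sequence, $R\to\infty$, $R^qT(R)\to\infty$, and
$$T(R/s)\le2\max(1,s)^q\,T(R)\qquad(s>0).\tag{S8}$$

*The contradiction.* Suppose (L) holds. Choose $a>0$ with $\mathbb P(F(\Xi^\circ)=0,|\xi|>2a)>0$, and set
$$A_t=\{y:|y_{11}|>aR,\ |F(y)-t|\le1\}=A_0+tE.$$
Intersecting that event with $\{\tau>R\}$ and a small ball for the noise gives $\int_{A_0}m_v\ge cT(R)$ for large $R$.

Put $D=\operatorname{Lip}(F)\sqrt{v'}\|Z\|$ and fix $t>1$. If $\tau\Xi^\circ+\sqrt{v'}Z\in A_t$, at least one of the following occurs:

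- $\sqrt{v'}|Z_{11}|>aR/2$;
- $\tau|\xi|>aR/2$ and $D\ge t-1$;
- $\tau|\xi|>aR/2$ and $0<aR|F(\Xi^\circ)|\le2|\xi|(t+1+D)$.

The first event has probability $o(T(R))$. By (S8), the conditional probability of $\tau|\xi|>aR/2$ given $(\Xi^\circ,Z)$ is at most $C(1+|\xi|)^qT(R)$. The second event thus has probability at most $Ce^{-ct^2}T(R)$. The third has probability $o(T(R))$ by dominated convergence.

Integrate (L) over $y\in A_0$ with $y'=y+tE$, divide by $T(R)$, and let $R\to\infty$. We obtain $c\le Ce^{L(1+t)-ct^2}$ with constants independent of $t$. This is false for large $t$. ∎

### S2.3 Proof of Theorem 2.3: lower bounds

Let $\xi_i$ be the columns of $\Xi$. Suppose $S\subset\{2,\dots,n\}$ has $s$ elements and satisfies
$$\mathbb P(\Xi_S=0,\Xi\ne0)>0,\qquad\mathbb E\prod_{i\in S}\big(1+\|\xi_i\|^{-\kappa}\mathbf 1\{\xi_i\ne0\}\big)<\infty\quad(0<\kappa<1).\tag{S9}$$
We show that $\liminf\rho(R)/\log R\ge2s$.

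Fix a unit vector $e\in\mathbb R^p$. Set $y_i=te$ for $i\in S$, and integrate $m$ over $R/4<\|y_{S^c}\|\le R/2$. With $\phi$ the standard normal density on $\mathbb R^p$, the result is
$$\mu(t)=\mathbb E\Big[\mathbf 1\{R/4<\|Y_{S^c}\|\le R/2\}\prod_{i\in S}\phi(te-\tau\xi_i)\Big].$$
Take $t=\sqrt{2\log R}$ and $\eta\in(0,1)$. The event $\{\Xi_S=0,\ 0.3R<\tau\|\Xi\|<0.4R\}$ has probability at least $cR^{-2b}$. Hence
$$\mu(\eta t)\ge cR^{-2b-s\eta^2}.$$

The contribution of $\{\tau\le R^\kappa\}$ to $\mu(t)$ is smaller than every power of $1/R$, since $\Xi$ and $Z$ have all moments. Each factor $\phi(te-\tau\xi_i)$ is at most $1$, and is at most $1/R$ unless $0<\tau\|\xi_i\|<2t$. On $\{\tau>R^\kappa\}$ it is therefore at most
$$2tR^{-\kappa^2}\big(1+\|\xi_i\|^{-\kappa}\mathbf 1\{\xi_i\ne0\}\big).$$
It follows that $\mu(t)\le C_\kappa t^sR^{-2b\kappa-s\kappa^2}$. As $\kappa<1$ is arbitrary, $\mu(t)\le R^{-2b-s+o(1)}$.

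Integrating the bound of Lemma 2.1(1) now gives
$$\{s(1-\eta^2)-o(1)\}\log R\le\sqrt{\rho(R)}\,\{(1-\eta)\sqrt{2s\log R}+\sqrt N\}.$$
Thus the lower limit is at least $s(1+\eta)^2/2$, which tends to $2s$ as $\eta\uparrow1$.

It remains to verify (S9). For part 1, take $S=\{2\}$. The first condition was shown in Section S2.2. For independent standard normal vectors $z_\ell$,
$$\|\xi_2\|\overset{d}{=}\|x_2\|\,\|z_d\|\prod_{\ell<d}\|\operatorname{ReLU}(z_\ell)\|.$$
Each nonzero random factor is at least $\min_j|z_{\ell j}|$, which has negative moments of all orders below one.

For part 2, take $S=\{2,\dots,n\}$. By linear independence, $W_1X$ is a nondegenerate Gaussian matrix, which gives the first condition. Its density is bounded by a constant times that of a matrix with i.i.d. centered normal entries. We may therefore check the second condition under the latter law.

The $\xi_i$ are then conditionally i.i.d. given the columns $a_j$ of $W_2$, and have the form $\sum_ja_j\operatorname{ReLU}(z_j)$. On $\{z_j>0\}$, the norm of this sum is at least $\|a_j\||z_j-c_j|$, where $c_j$ does not depend on $z_j$. Hence
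$$\mathbb E[\|\xi_i\|^{-\kappa}\mathbf 1\{\xi_i\ne0\}\mid W_2]\le C_\kappa\sum_j\|a_j\|^{-\kappa}.$$
The right side has a finite $(n-1)$th moment because $\kappa(n-1)<p$. ∎

### S2.4 Proof of Theorem 2.3: upper bounds

We have $\sqrt{r(\Theta)}\le\sqrt N+(\mathbb E_\Theta\|\nabla\log m(Y)\|^2)^{1/2}$. Thus a pointwise bound $\|\nabla\log m(y)\|^2\le A\log(2+\|y\|)+C$ implies $\limsup\rho(R)/\log R\le A$. Put $R_y=2+\|y\|$.

By Lemma 1.1, $cI\preceq M\preceq CI$ with positive probability. Restricting also to $R_y\le\tau\le2R_y$ gives
$$m(y)\ge cR_y^{-N-2b}.\tag{S10}$$
Together with (S4), this proves part 1.

For part 2, fix $v>1$. Jensen's inequality for the posterior expectation of $\exp\{(1-1/v)\|\Theta-y\|^2/2\}$ gives
$$\|\nabla\log m(y)\|^2\le\frac{2v}{v-1}\log\frac{v^{N/2}m_v(y)}{m(y)}.$$
Since $v$ can be arbitrarily large, it suffices to prove
$$m_v(y)\le CR_y^{n-1}m(y),\tag{S11}$$
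where constants may now depend on $v$.

*Densities of the activations.* Write $K=\sum_jg_jg_j^\top$, where $g_j^\top$ is row $j$ of $\tau H$. Fix a set of hidden units and an activation pattern for them with $q\ge1$ positive entries. Because $W_1X$ is nondegenerate, the subprobability density of the positive entries $h$ of $H$ lies between $c\mathbf 1\{\|h\|\le1\}$ and $Ce^{-c\|h\|^2}$. Integrating over $\tau$ shows that the density of $G=\tau h$ is bounded above and below by constant multiples of
$$\|G\|^{-2b-q}\qquad\text{on }\|G\|\ge1.\tag{S12}$$
The same holds when $\tau$ is replaced by a fixed multiple of itself.

For a nonempty set $J$ of units, let $\nu_J$ be the measure on nonnegative $n\times|J|$ matrices with $\|G\|\ge1$ that has density (S12) on each $q$-dimensional face of the orthant.

*Reduction to at most $n$ units.* Put $\Lambda=vn(n+n_1)$ and $f_S(G)=\mathcal L(I+\Lambda D_S+GG^\top)$. The pair $(S,J)$ in (S3) satisfies
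$$vI+K\preceq\Lambda B\preceq I+\Lambda B\preceq2\Lambda(vI+K).$$
By (S1), $\mathcal L(vI+K)\le Cf_S(G)$ for $G=\sqrt\Lambda(g_j)_{j\in J}$. If $J\ne\emptyset$, then $\|G\|\ge1$, as follows from a diagonal entry of $\Lambda B\succeq I$ with index outside $S$. Summing over all pairs gives
$$m_v(y)\le C\sum_{|S|+|J|=n}\int f_S\,d\nu_J,\tag{S13}$$
where the term with $J=\emptyset$ means $\mathcal L((1+\Lambda)I)$.

*A lower bound on $m$.* Fix $(S,J)$. Since $n_1\ge n$, we can assign to each $i\in S$ a distinct unit outside $J$. Restrict to the event that this unit has activation vector $s_ie_i$ with $\sqrt\Lambda\le s_i\le2\sqrt\Lambda$, and that all other units outside $J$ are inactive. With $G=(g_j)_{j\in J}$, (S1) gives $\mathcal L(I+K)\ge cf_S(G)$. The pattern has $|S|$ additional positive entries, so (S12) yields
$$m(y)\ge c\int\|G\|^{-|S|}f_S(G)\,d\nu_J.\tag{S14}$$
For $J=\emptyset$, the same construction bounds the term in (S13) by $Cm(y)$.

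*Terms with $|J|\ge2$.* Put $T=R_y^{1+N/(2b)}$. The region $\|G\|>T$ contributes at most $CT^{-2b}\le Cm(y)$, by (S10). The rest contributes at most $CT^{n-2}m(y)$, by (S14). The hypothesis on $b$ gives $T^{n-2}\le R_y^{n-1}$.

*Terms with $|J|=1$.* Write $G=\gamma\omega$ with $\|\omega\|=1$. Then $\nu_J$ is the product of $\gamma^{-2b-1}d\gamma$ on $[1,\infty)$ and a finite measure in $\omega$. Put $\Sigma_0=I+\Lambda D_S$ and $\alpha=\omega^\top\Sigma_0^{-1}\omega\in[(1+\Lambda)^{-1},1]$. As a function of $\gamma$,
$$f_S(\gamma\omega)\propto(1+\alpha\gamma^2)^{-p/2}\exp\Big\{-\frac{\|y\Sigma_0^{-1}\omega\|^2}{2\alpha(1+\alpha\gamma^2)}\Big\}.$$
The first factor is decreasing, and the second lies in $[c,1]$ for $\gamma\ge R_y/2$. So the integral over $\gamma>R_y$ is at most a constant times the integral over $[R_y/2,R_y]$. By (S14), the whole term is at most $CR_y^{n-1}m(y)$. This proves (S11). ∎

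## S3 Proofs for Section 3

Fix $y$, and put $\Sigma=I+K$ and $U=y\Sigma^{-1}$. Posterior expectation is $\mathbb E_yf=\mathbb E[f\mathcal L(\Sigma)]/m(y)$. Differentiating $\mathcal L$ in $y$ gives
$$\frac{\Delta m(y)}{m(y)}=\mathbb E_y[\|U\|^2-p\operatorname{tr}\Sigma^{-1}]\le\mathbb E_y\|U\|^2.\tag{S15}$$
By (1), the maximum risk is at most $N+2\sup_y\mathbb E_y\|U\|^2$.

### S3.1 Proof of Theorem 3.1: sufficiency

We use three matrix inequalities, valid for any $\Sigma\succeq I$ and $U=y\Sigma^{-1}$. Suppose $0\preceq A\preceq t\Sigma$, and let $q=\operatorname{tr}(UAU^\top)$. Diagonalizing $\Sigma^{-1/2}A\Sigma^{-1/2}$, whose eigenvalues lie in $[0,t]$, gives
$$\mathcal L(\Sigma+A)\ge(1+t)^{-N/2}e^{q/(2+2t)}\mathcal L(\Sigma).\tag{S16}$$
If $t<1$, it also gives
$$\mathcal L(\Sigma-A)\ge e^{-q/(2-2t)}\mathcal L(\Sigma),\qquad\|y(\Sigma-A)^{-1}-U\|^2\le\frac q{(1-t)^2}.\tag{S17}$$

*Doubling a variance.* Let $q_a=\operatorname{tr}(UK_aU^\top)$. Apply (S16) with $A=K_a$ and $t=1$, and then (S2):
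$$\mathbb E_ye^{q_a/4}\le2^{N/2}\frac{\mathbb E\mathcal L(\Sigma+K_a)}{m(y)}\le2^{N/2+b}.$$
Hence $\mathbb E_yq_a\le C$.

*Redrawing a branch.* Put $\Sigma_a=\Sigma-K_a$ and $U_a=y\Sigma_a^{-1}$. Let $K'$ be an independent copy of $K_a$, with expectation $\mathbb E'$. Since $K'\preceq(\operatorname{tr}K')\Sigma_a$, (S16) gives
$$\log\frac{\mathcal L(\Sigma_a+K')}{\mathcal L(\Sigma_a)}\ge\frac{\operatorname{tr}(U_aK'U_a^\top)}{2(1+\operatorname{tr}K')}-\frac N2\log(1+\operatorname{tr}K').$$
The matrix $\mathbb E'[K'/(1+\operatorname{tr}K')]$ is positive definite by Lemma 1.1, and $\mathbb E'\log(1+\operatorname{tr}K')<\infty$. Jensen's inequality therefore gives
$$V_a:=\frac{\mathbb E'\mathcal L(\Sigma_a+K')}{\mathcal L(\Sigma)}\ge\frac{\mathcal L(\Sigma_a)}{\mathcal L(\Sigma)}\,e^{c\|U_a\|^2-C}.$$
Because $\Sigma_a+K'$ and $\Sigma$ have the same prior law, $\mathbb E_yV_a=1$.

Let $\mathcal E_a$ be the event $K_a\preceq(1-\frac1{2n})\Sigma$. On this event, (S17) yields
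$$c\|U_a\|^2\le\log V_a+nq_a+C,\qquad\|U-U_a\|^2\le4n^2q_a.$$
Since $\log V_a\le V_a$, we conclude that $\mathbb E_y[\|U\|^2\mathbf 1_{\mathcal E_a}]\le C$.

*The remaining event.* If no $\mathcal E_a$ occurs, then $\operatorname{tr}(\Sigma^{-1}K_a)>1-\frac1{2n}$ for every $a$. As $k\ge n$, identity (3) gives $\operatorname{tr}\Sigma^{-1}<1/2$. Thus $K\succeq I$, and
$$\|U\|^2\le\operatorname{tr}(UKU^\top)=\sum_aq_a.$$
Adding the contributions proves $\sup_y\mathbb E_y\|U\|^2<\infty$. ∎

### S3.2 Proof of Theorem 3.1: necessity

We prove by induction on $k$ that no finite mixture of priors of the form (2), each with $k$ branches, satisfies (L) on $n>k$ inputs. For $k=0$, the prior is a point mass at zero. Its marginals are Gaussian, so (L) fails.

Let $1\le k<n$, and order the inputs as in Lemma 1.1. Write $y=(y_1,y_-)$ and $\Xi_a=(\xi_a,\Xi_{a,-})$, separating the first column. For one prior (2), let $m_v^{(a)}$ be the marginal on $x_2,\dots,x_n$ after branch $a$ is deleted. We claim that, for every $v>0$ and $y_-$,
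$$\lim_{R\to\infty}R^{2b}\int_{\|y_1\|>R}m_v(y_1,y_-)\,dy_1=\sum_{a=1}^kc_a\,m_v^{(a)}(y_-),\qquad c_a=\mathbb E[\|\xi_a\|^{2b}\mathbf 1\{\Xi_{a,-}=0\}].\tag{S18}$$
Each $c_a$ is positive by Lemma 1.1 and does not depend on $v$.

The proof uses the single-large-jump principle for heavy-tailed sums. Put $V_a=\tau_a\|\xi_a\|$. The quantity $R^{2b}\mathbb P(V_a>R\mid\Xi_a)$ is bounded by $\|\xi_a\|^{2b}$ and converges to it. In particular, $R^{2b}\mathbb P(V_a>R)\to\mathbb E\|\xi_a\|^{2b}$.

Fix $0<\varepsilon<1/(2k)$ and let $Y_1=\sum_a\tau_a\xi_a+\sqrt vZ_1$. The equality $\mathbf 1\{\|Y_1\|>R\}=\sum_a\mathbf 1\{V_a>R\}$ holds unless one of the following occurs:

- $\sqrt v\|Z_1\|>\varepsilon R$;
- two of the $V_a$ exceed $\varepsilon R$;
- $|V_a-R|\le k\varepsilon R$ for some $a$.

The first two events have probability $o(R^{-2b})$, and the third has probability at most $(C\varepsilon+o(1))R^{-2b}$. Since the normal density is bounded and $\varepsilon$ is arbitrary, the integral in (S18) equals
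$$\sum_a\mathbb E\big[\mathbf 1\{V_a>R\}\,m_v^{(a)}(y_--\tau_a\Xi_{a,-})\big]+o(R^{-2b}).$$
The events $\{\Xi_{a,-}=0\}$ give the claimed limit. Their complements contribute $o(R^{-2b})$ by dominated convergence, because $m_v^{(a)}$ is bounded and vanishes at infinity. This proves (S18).

Now suppose a finite mixture satisfies (L). Apply the inequality to $(y_1,y_-)$ and $(y_1,y_-')$, integrate over $\|y_1\|>R$, and use (S18) for each component. After normalization, we obtain (L) for a finite mixture of priors with $k-1$ branches on $n-1$ inputs. These inputs still satisfy (D), contradicting the induction hypothesis. By Lemma 2.1, the risk is unbounded. ∎

### S3.3 Proof of Theorem 3.2

In this proof $k\ge2n$ is large and constants do not depend on $k$. Write $K_J=\sum_{a\in J}K_a$, $[n]=\{1,\dots,n\}$, and $K'=\sum_{a>n}K_a$.

*A prior bound.* By Lemma 1.1, the matrices in the support of $M$ have no common nonzero null vector. We can therefore choose $n$ of them with positive definite sum. Take neighborhoods $O_1,\dots,O_n$ of these matrices such that any sum with one term from each is at least $c_0I$. In particular, $\mathbb P(K_{[n]}\succeq I)>0$.

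If for each $i$ some branch $a>n$ has $M_a\in O_i$ and $\tau_a^2\ge nt/c_0$, then $K'\succeq tI$. Hence, for $t\ge1$,
$$\pi_k(t):=\mathbb P(K'\not\succeq tI)\le n(1-ct^{-b})^{k-n}.\tag{S19}$$

*Transfer to the posterior.* Put
$$\Lambda=2n(n+kn_{d-1}),\qquad Q=\operatorname{tr}(y\Sigma^{-1}y^\top),\qquad A(y)=\mathbb E\mathcal L(\Lambda(I+K_{[n]})).$$
Apply (S3) to the $kn_{d-1}$ rank-one terms of $K$. Some set $J$ of $n$ branches satisfies $2\Sigma\preceq\Lambda(I+K_J)\preceq\Lambda\Sigma$. By (S1),
$$e^{Q/4}\mathcal L(\Sigma)=2^{N/2}\mathcal L(2\Sigma)\le\Lambda^{N/2}\sum_{|J|=n}\mathcal L(\Lambda(I+K_J)).$$
The event $K\not\succeq tI$ implies $K_{J^c}\not\succeq tI$, which is independent of $K_J$. Therefore
$$\mathbb E[e^{Q/4}\mathcal L(\Sigma)]\le k^CA(y),\qquad\mathbb E[e^{Q/4}\mathcal L(\Sigma)\mathbf 1\{K\not\succeq tI\}]\le k^C\pi_k(t)A(y).\tag{S20}$$

For the denominator, (S2) gives
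$$m(y)\ge\Lambda^{-nb}\,\mathbb E\mathcal L(I+\Lambda K_{[n]}+K'),\qquad\mathbb P(K'\succeq\Lambda I)\ge c\Lambda^{-nb}.$$
With $D=n+2/b$, a union bound gives $\mathbb P(\operatorname{tr}K'>k^{D+1})\le Ck^{1-Db}=Ck^{-nb-1}$. Thus $\Lambda I\preceq K'\preceq k^{D+1}I$ with probability at least $ck^{-nb}$. On this event, which is independent of $K_{[n]}$,
$$\Lambda(I+K_{[n]})\preceq I+\Lambda K_{[n]}+K'\preceq k^{D+1}\Lambda(I+K_{[n]}).$$
It follows from (S1) that $m(y)\ge k^{-C}A(y)$. Then (S20) yields, uniformly in $y$,
$$\mathbb E_yQ\le C\log k,\qquad\mathbb E_y[Q\mathbf 1\{K\not\succeq tI\}]\le k^C\pi_k(t).$$

We always have $\|U\|^2\le Q$, and $\|U\|^2\le Q/t$ when $K\succeq tI$. Take $t=k^{\beta'}$ with $\beta<\beta'<1/b$. By (S19),
$$\sup_y\mathbb E_y\|U\|^2\le Ck^{-\beta'}\log k+k^Ce^{-ck^{1-b\beta'}}=O(k^{-\beta}).$$
Now apply (S15) and (1). The lower bound in the theorem is the minimax value. ∎

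## S4 Proof of Theorem 4.1

*Negative statements.* Let $\bar u$ be the average of $u_v$ over $v\in[v_0,v_1]$. If $r_{\rm KL}$ is bounded, (4) shows that $\int_{v_0}^{v_1}r_v\,dv$ is bounded. By (S5), $\bar u$ is then Lipschitz. Since $v^{N/2}m_v(y)$ is nondecreasing in $v$, (S6) gives
$$\log m_{v_0}-C\le\bar u\le\log m_{v_1}+C.$$
Thus (L) holds with $v=v_0$ and $v'=v_1$. Sections S2.2 and S3.2 rule this out for a one-scale prior with $n\ge2$ whose scale has an infinite moment, and for (2) with $k<n$.

If the predictive density is minimax, then (4), (S5) and Jensen's inequality also give $\|\nabla\bar u\|^2+2\Delta\bar u\le0$. As in Section S2.1, this implies $m_{v_1}(y)\ge c(1+\|y\|)^{-2N}$. For a one-scale prior it follows that $\mathbb E\tau^N=\infty$, which has just been excluded.

*Positive statements.* Apply Sections S3.1 and S3.3 to the design $X/\sqrt{v_0}$ and rescale. By (S15), $\Delta m_{v_0}\le\varepsilon m_{v_0}$. Here $\varepsilon$ is finite when $k\ge n$, and $\varepsilon=O(k^{-\beta})$ in the setting of Theorem 3.2.

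Gaussian convolution gives $\Delta m_v\le\varepsilon m_v$ for all $v\ge v_0$. Stein's identity then gives $r_v-Nv\le2\varepsilon v^2$, and (4) yields
$$\sup_\Theta r_{\rm KL}(\Theta)\le r_*+\varepsilon(v_1-v_0).\qquad∎$$

## References

1. P. Bhagwat, W. E. Strawderman and E. I. George. Proper Bayes minimax multiple shrinkage estimation. arXiv:2607.23717, 2026.
2. L. D. Brown. Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.* 42, 1971.
3. L. D. Brown, E. I. George and X. Xu. Admissible predictive density estimation. *Ann. Statist.* 36, 2008.
4. I. Castillo and P. Egels. Posterior and variational inference for deep neural networks with heavy-tailed weights. arXiv:2406.03369, 2024.
5. D. A. Coulson and M. T. Wells. Minimaxity and admissibility of Bayesian neural networks. arXiv:2604.04673, 2026.
6. E. I. George, F. Liang and X. Xu. Improved minimax predictive densities under Kullback–Leibler loss. *Ann. Statist.* 34, 2006.
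7. S. Ghosh, J. Yao and F. Doshi-Velez. Model selection in Bayesian neural networks via horseshoe priors. *J. Mach. Learn. Res.* 20, 2019.
8. J. L. Hodges and E. L. Lehmann. Some applications of the Cramér–Rao inequality. *Proc. Second Berkeley Symposium*, 1951.
9. W. Jiang and C.-H. Zhang. General maximum likelihood empirical Bayes estimation of normal means. *Ann. Statist.* 37, 2009.
10. H. Lee, F. Ayed, P. Jung, J. Lee, H. Yang and F. Caron. Deep neural networks with dependent weights: Gaussian process mixture limit, heavy tails, sparsity and compressibility. *J. Mach. Learn. Res.* 24, 2023.
11. F. Liang and A. Barron. Exact minimax strategies for predictive density estimation, data compression, and model selection. *IEEE Trans. Inform. Theory* 50, 2004.
12. R. M. Neal. *Bayesian Learning for Neural Networks.* Springer, 1996.
13. H. D. Nguyen, J. Westerhout and J. Arbel. Sieve-free ReLU Bayesian priors with near-minimax posterior contraction. arXiv:2610.23308, 2026.
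14. L. Noci, G. Bachmann, K. Roth, S. Nowozin and T. Hofmann. Precise characterization of the prior predictive distribution of deep ReLU networks. *NeurIPS*, 2021.
15. A. Som, C. M. Hans and S. N. MacEachern. Block hyper-g priors in Bayesian regression. arXiv:1406.6419, 2014.
16. A. Som, C. M. Hans and S. N. MacEachern. A conditional Lindley paradox in Bayesian linear models. *Biometrika* 103, 2016.
17. C. M. Stein. Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* 9, 1981.
18. W. E. Strawderman. Proper Bayes minimax estimators of the multivariate normal mean. *Ann. Math. Statist.* 42, 1971.
19. H. Tsukuma and T. Kubokawa. Proper Bayes and minimax predictive densities for a matrix-variate normal distribution. arXiv:1703.10393, 2017.
20. J. A. Zavatone-Veth and C. Pehlevan. Exact marginal prior distributions of finite Bayesian neural networks. *NeurIPS*, 2021.
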